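# Universality and optimality for sweeping processes governed by one scalar control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sweeping process generated by a fixed convex polyhedron that a Lipschitz scalar control translates along a fixed line. For each $l$ we construct one such process, with rational data and linearly independent normals, in a space of large finite dimension. Up to a fixed affine change of values, every lower semicontinuous function from $[0,1]^l$ to $[0,1]\cup\{+\infty\}$ is the restriction of its minimum time function to an affine slice. For this process, controllability to the origin is undecidable, and the minimum time from a rational state can be a noncomputable number. The direct method with a relaxed target converges, but it can be arbitrarily slow. For a suitable rational initial state, no algorithm approximates the optimal controls of a Mayer problem with cost $\|x(T)\|^2$ and no state constraints.

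**Key words.** optimal control, sweeping process, minimum time function, discrete approximations, hysteresis, undecidability

**AMS subject classifications.** 49J21, 49M25, 34A60, 47J40, 03D78

## 1 Introduction

Controlled differential inclusions of the form
$$-\dot x(t)\in F(t,x(t),u(t)),\qquad x(0)=x_0, \tag{1.1}$$
where each $F(t,\cdot,u)$ is maximal monotone, describe elastoplastic structures, hysteresis devices and circuits with ideal diodes. The best known case is Moreau's sweeping process [18]. Its optimal control has been studied through discretization, penalization and dynamic programming; see [4, 7, 10, 11, 12, 19].

Briceño-Arias, Hoang and Peypouquet [5] developed discrete approximations for (1.1). They treat control-state constraints by following a minimizing sequence given in advance. They also give a direct method, which needs no such information, for Mayer problems with finite-dimensional controls and no state constraints. One would like a direct method that accepts constraints and comes with an error bound. One would also like to know what value functions and optimal controls look like, at least when the data are polyhedral.

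We consider these questions for a very simple instance of (1.1), namely
$$-\dot x(t)\in N\big(x(t);\,u(t)b+C\big)\quad\text{a.e.},\qquad x(0)=x_0\in C. \tag{1.2}$$
Here $C\subset\mathbb R^n$ is a convex polyhedron, $b\in\mathbb R^n$, and $N$ is the normal cone. The control is scalar, and it is called *admissible* if it is 1-Lipschitz and $u(0)=0$. The *minimum time function* is
$$\mathcal T(x_0)=\inf\{T\ge0 \mid x(T)=0\text{ for some admissible }u\}. \tag{1.3}$$

There are good reasons to expect (1.2) to be tame. It has no drift, the control only decides when to reverse direction, and two trajectories driven by the same control never move apart. Moreover, the memory of a family of uncoupled scalar processes has a simple, classical description [8]. We show that this expectation fails.

### Overview of our main results

The first contribution is a universality theorem. Section 2 describes the building blocks, and Section 3 the discrete dynamics that they simulate.

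- In Section 4, for each $l$, we construct one process (1.2) with rational data and linearly independent normals, together with an affine family of initial states $x_0(p,\xi)$, where $p\in[0,1]$ and $\xi\in[0,1]^l$. Theorem 4.3 is the main result. It implies that, for every lower semicontinuous $f:[0,1]^l\to[0,1]\cup\{+\infty\}$, there is $p$ such that
$$\mathcal T\big(x_0(p,\xi)\big)=T_0+\delta f(\xi)\qquad\text{for all }\xi\in[0,1]^l. \tag{1.4}$$
The constants $T_0,\delta>0$ do not depend on $f$.

The second contribution concerns the solution of optimal control problems for this process.

- In Section 5.1, we show that no algorithm decides whether a rational state can be steered to the origin, and that $\mathcal T$ takes a noncomputable value at some rational state.
- In Section 5.2, we show that the direct method with a relaxed target converges, but more slowly than any prescribed rate for a suitable initial state. For a Mayer problem of the kind studied in [5, Section 5.2], with rational data and no state constraints, no algorithm approximates the set of optimal controls.

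Finally, Section 6 restates the result for circuits with ideal diodes. The dimension $n$ is large and the polyhedron is specially designed. We claim nothing about low dimensions or generic data.

Undecidability is known for piecewise affine maps [14, 17], piecewise constant vector fields [1], discrete-time linear systems with nonconvex control sets [13], and stability of predictive control [15]; see also [3]. The closest result we know is due to Brihaye et al. [6]. They prove that time-bounded reachability is undecidable for certain hybrid automata, whose locations and guards provide the logic. System (1.2) has no such devices, and we know of no earlier result of this type for sweeping processes.

We borrow several ideas: the real encoding of counters and tapes [14, 17], the compression of a computation into bounded time [6], the convex hull of a union of polytopes [2], and the shift-register form of a controllable linear system [9]. Our controls chatter, as in Fuller's problem [22]. What is new is the way in which a single input, acting by normal reflection alone, is made to write, store and verify a computation.

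## 2 Preliminaries and examples

### 2.1 Preliminaries

For every admissible control, (1.2) has a unique Lipschitz solution, and $\|\dot x\|\le\|b\|$ a.e. [18]. Its discrete counterpart with step $h>0$ is
$$x_{i+1}=\operatorname{proj}(x_i;\,u_{i+1}b+C),\qquad u_0=0,\quad |u_{i+1}-u_i|\le h. \tag{2.5}$$
The following estimates are classical.

**Lemma 2.1** *Let $x,\tilde x$ solve (1.2) with admissible controls $u,\tilde u$ and the same initial state.*

*i) $\|x(t)-\tilde x(t)\|^2\le4\|b\|^2t\,\|u-\tilde u\|_\infty$.*

*ii) If $u_i=u(ih)$ in (2.5), then $\|x_i-x(ih)\|^2\le2\|b\|^2ih^2$.*

**Proof.** Monotonicity gives $\langle\dot x-\dot{\tilde x},x-\tilde x\rangle\le\langle\dot x-\dot{\tilde x},(u-\tilde u)b\rangle$, and i) follows.

For ii), put $t_i=ih$ and $v_i=x_i-x(t_i)$. The projection property gives $\langle v_{i+1},x_{i+1}-x_i\rangle\le0$. For $t\in[t_i,t_{i+1}]$, the point $x_{i+1}-(u(t_{i+1})-u(t))b$ lies in $u(t)b+C$. Hence $\langle-\dot x(t),v_{i+1}\rangle\le2\|b\|^2(t_{i+1}-t)$ a.e. Integrating, we get $\|v_{i+1}\|^2-\|v_i\|^2\le2\langle v_{i+1},v_{i+1}-v_i\rangle\le2\|b\|^2h^2$. △

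**Remark 2.2** Suppose that a moving set is defined by rational inequalities $\langle n_i,x\rangle\le\beta_i+\gamma_iu$ with linearly independent normals $n_i$. Then it has the form $ub+C$: choose a rational $b$ with $\langle n_i,b\rangle=\gamma_i$.

We may also use any scalar product with a rational matrix. Indeed, a positive definite rational quadratic form is a sum of squares of rational linear forms, by diagonalization and the four-square theorem. The space therefore embeds isometrically in a standard $\mathbb R^n$ by a rational linear map. Trajectories that start in the image stay there, because velocities are combinations of normals.

A set $Z\subset[0,1]^{l+1}$ is *effectively compact* if some algorithm lists open rational boxes whose union meets the cube exactly in the complement of $Z$. For the basic notions of computability we refer to [20].

### 2.2 Some examples

**Example 2.3** (A movable gap). Fix rational $a>1$ and $r\in(0,1)$. Equip the plane of points $(R,P)$ with the quadratic form $R^2-2rRP+rP^2$. For a Lipschitz input $s$, consider the moving set
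$$L\le s(t)\le U,\qquad\text{where}\quad L:=\frac{R-rP}{a},\quad U:=R-P. \tag{2.6}$$
We call $L$ and $U$ the lower and upper *walls*. Their outer normals are the two coordinate vectors. Thus the sweeping process says that $R$ and $P$ are nonincreasing, that $\dot R=0$ a.e. where $s>L$, and that $\dot P=0$ a.e. where $s<U$.

Consequently, on any interval $[t',t'']$,
$$R(t'')=\min\Big\{R(t'),\ a\min_{[t',t'']}s+rP\Big\}\qquad\text{if $P$ is constant}, \tag{2.7}$$
$$P(t'')=\min\Big\{P(t'),\ R-\max_{[t',t'']}s\Big\}\qquad\text{if $R$ is constant}. \tag{2.8}$$
Suppose that the input pushes the two walls alternately, down to $s_k$ and up to $S_k$. Then $P_{k+1}=rP_k+as_k-S_k$. The gap acts as a linear filter of the turning values of its input.

**Example 2.4** (Monitors). Take a polyhedral sweeping process with state $x$, input $s$ and linearly independent normals. Let $g_1(x,s),\dots,g_J(x,s)$ be affine functions. Add Euclidean coordinates $y_1,\dots,y_J$, starting at $0$, and add the inequalities $g_i(x,s)\le y_i$ to the moving set.

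The normals remain independent, and $\dot y_i\ge0$ is the multiplier of the $i$-th new inequality. If $y(T)=0$, these multipliers vanish on $[0,T]$. Then $x$ solves the original process and $g_i(x,s)\le0$ throughout. Conversely, a solution of the original process that satisfies these inequalities gives, with $y\equiv0$, the solution of the enlarged one.

## 3 Discrete models

Fix an integer $l\ge0$.

### 3.1 A universal polytope

Consider a polytope $\mathcal Q\subset[0,1]^m\times[0,1]^m$ and a map $\iota:[0,1]\times[0,1]^l\to[0,1]^m$. A *run from $(p,\xi)$* is a sequence $(w_\nu)_{\nu\ge0}$ such that $w_0=\iota(p,\xi)$ and
$$(w_{\nu-1},w_\nu)\in\mathcal Q,\qquad w_\nu^2\in\{0,1\}\qquad\text{for all }\nu\ge1.$$
Superscripts denote coordinates. The *output* of the run is $w_1^1$.

**Lemma 3.1** *There are $m\ge2$, a rational polytope $\mathcal Q$ and a rational affine map $\iota$ with the following properties.*

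*i) Every run satisfies $w_1^2=0$, and $w_\nu^1=0$ for $\nu\ge2$.*

*ii) For every compact $Z\subset[0,1]^{l+1}$ there is $p\in[0,1]$ such that a run from $(p,\xi)$ with output $\eta$ exists if and only if $(\xi,\eta)\in Z$. If $Z$ is effectively compact, then $p$ can be taken rational, and it can be computed from the algorithm that describes $Z$.*

**Proof.** Consider the following procedure with $l+2$ infinite binary input streams. It reads the first stream as $e$ ones, a zero, and a tail $\omega$. It simulates the $e$-th Turing machine with oracle $\omega$, and interprets the outputs as open rational boxes. Meanwhile, it reads the other streams as binary expansions of a point $(\xi,\eta)$. It halts when the closed dyadic cube given by the digits read so far lies in a box produced so far. Whichever expansions are supplied, it halts exactly when $(\xi,\eta)$ lies in the union of the boxes.

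Given $Z$, let $\omega$ mark the boxes that miss $Z$, and let machine $e$ list the marked boxes. If $Z$ is effectively compact, take $\omega=00\dots$ and let $e$ be the given algorithm. Put $p=\sum_{i\ge1}2p_i3^{-i}$, where $(p_i)$ is the first stream.

By Minsky's theorem [16], a fixed finite program with finitely many counters, initially zero, carries out the procedure. Its instructions increment a counter, test a counter for zero and otherwise decrement it, read a digit, or halt.

We represent the program by registers in $[0,1]$. A counter with value $N$ is stored as $2^{-N}$. The stream registers initially contain $p$, the coordinates of $\xi$, and $0$. Each instruction has at most two branches $\beta\in\{0,1\}$, and it changes one register from $y$ to $y'\in[0,1]$:

- increment: $\beta=0$ and $y'=y/2$;
- test: either $\beta=0$ and $y=y'=1$, or $\beta=1$ and $y'=2y$;
- read from the first stream: $y'=3y-2\beta$;
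- read from another stream: $y'=2y-\beta$;
- halt: no step is possible.

We add an initial instruction, executed only once. It has $\beta=0$ and loads an arbitrary $\eta\in[0,1]$ into the last stream register. For the above $p$, an infinite execution that loads $\eta$ exists exactly when $(\xi,\eta)\in Z$.

Write $w=(w^1,w^2,v,y)$, where $v$ has one coordinate per instruction and $y$ lists the registers. For an instruction $q$ and a branch $\beta$, let $\mathcal Q_{q,\beta}$ be the set of pairs $(w,w')$ in the cube such that:

- $v$ and $v'$ are the unit vectors of $q$ and of its successor on branch $\beta$;
- $(y,y')$ is a step on that branch, and $w'^2=\beta$;
- $w'^1$ is the loaded value for the initial instruction, and $0$ otherwise.

Each $\mathcal Q_{q,\beta}$ is a rational polytope, possibly empty. Let $\mathcal Q$ be the convex hull of their union, and let $\iota(p,\xi)$ be the initial configuration.

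If $(w,w')\in\mathcal Q$, $v$ is the unit vector of $q$, and $w'^2=\beta\in\{0,1\}$, then only $\mathcal Q_{q,\beta}$ can contribute to the convex combination. By induction, the runs are exactly the infinite executions. △

### 3.2 Filters

Put $B=m+3$, $d=2B+1$ and $\theta=4^{-B}$. Choose distinct rational numbers $r_1=\frac14$ and $r_2,\dots,r_d\in(0,\frac13)$ such that
$$\Big|\frac{1-r_j}{\frac12-r_j}-3\Big|\le10^{-3}. \tag{3.9}$$
Let $D=\operatorname{diag}(r_j)$ and $\mathbf 1=(1,\dots,1)$. Define $\bar X\in\mathbb R^d$ by $\bar X^j=1/(\frac12-r_j)$.

**Lemma 3.2** *There are a surjective rational linear map $W:\mathbb R^d\to\mathbb R^{2B}$, rational linear forms $g,\psi$, a rational $\gamma>0$ and a constant $c$ such that $\ker W=\mathbb R\bar X$, $g(\bar X)=-1$, $\psi(\bar X)=2$, and the following holds. If $X_{k+1}=DX_k+s_k\mathbf 1$ and $\zeta_k=s_k+g(X_k)$, then:*

*i) $W(X_{k+1})$ is obtained from $W(X_k)$ by deleting the first entry and appending $\zeta_k$.*

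*ii) $\|X_k-2^{-k}\bar X\|\le c\,2^{-k}\big(\|X_0-\bar X\|+\sum_{i<k}2^i|\zeta_i|\big)$.*

*iii) If $\sum_k|\zeta_k|<\infty$, then $\sum_ks_k=\psi(X_0)+\gamma\sum_k\zeta_k$.*

**Proof.** Let $c_j=\prod_{i\ne j}(r_j-r_i)^{-1}$. By Lagrange interpolation, $\sum_jc_jr_j^i$ equals $0$ for $0\le i\le d-2$, and $1$ for $i=d-1$. Define
$$g_i(X)=\sum_jc_jr_j^i\big(r_j-\tfrac12\big)X^j,\qquad W=(g_0,\dots,g_{d-2}),\qquad g=g_{d-1}.$$
The map $W$ has full rank by Vandermonde's determinant. Moreover, $W(\bar X)=0$ and $g(\bar X)=-1$. We have $g_i(DX)=g_{i+1}(X)$, while $g_i(\mathbf 1)=0$ for $i\le d-3$ and $g_{d-2}(\mathbf 1)=1$. This proves i).

Put $AX=DX-g(X)\mathbf 1$, so that $X_{k+1}=AX_k+\zeta_k\mathbf 1$. Then $A\bar X=\frac12\bar X$, and $WA^{d-1}=0$ by i). Hence $\|A^k\|=O(2^{-k})$, which gives ii). It also follows that $\det(I-A)=\frac12$.

Finally, $\sum_kX_k=(I-A)^{-1}(X_0+\mathbf 1\sum_k\zeta_k)$. So iii) holds with $\psi=-g\circ(I-A)^{-1}$ and $\gamma=1+\psi(\mathbf 1)$, and $\psi(\bar X)=2$. The determinant formula for a rank-one perturbation gives $\gamma=\det(I-D)/\det(I-A)>0$. △

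### 3.3 Scalar codes

Define two affine maps from $[0,1]^m$ to $\mathbb R^B$ by
$$E(w)=\big(1+w^1,\dots,1+w^m,\ 1,\ 0,\ E_B(w)\big),\qquad G(w)=\Big(\frac1\theta,\ \frac{1-w^2}{\theta}+w^2,\ 1,\dots,1\Big).$$
The last entry $E_B$ is determined by
$$18\gamma\sum_{\phi=1}^BE_\phi(w)-3\sum_{\phi=1}^BG_\phi(w)=A_0+w^1, \tag{3.10}$$
where the rational number $A_0$ is so large that $E_B\ge1$ on the cube. Thus $E_{B-1}=0$, and all other entries of $E$ and $G$ are at least $1$. Let $c_0$ bound all these entries.

Fix $\varepsilon>0$, to be chosen later, and put $\sigma_\nu=\varepsilon\theta^\nu$. Given $(p,\xi)$, set $w_0=\iota(p,\xi)$ and
$$(\zeta_{-2B},\dots,\zeta_{-1})=\big(\sigma_{-1}E(w_0),\ \sigma_0E(w_0)\big),\qquad\pi_0=\varepsilon. \tag{3.11}$$
Write each index $k$ as $(\nu-1)B+\phi-1$ with $1\le\phi\le B$. We call $\nu$ its *block* and $\phi$ its *phase*. The *code* of a run is
$$\zeta_k=\sigma_\nu E_\phi(w_\nu),\qquad\pi_k=\sigma_\nu G_\phi(w_\nu)\qquad(k\ge0). \tag{3.12}$$

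Let $\mathcal K_\phi\subset\mathbb R^{2B}\times\mathbb R$ consist of the nonnegative multiples of the vectors
$$\Big(\theta^{-2}\big(E_{\phi+1}(w),\dots,E_B(w)\big),\ \ \theta^{-1}E(w'),\ \ E_1(w''),\dots,E_\phi(w'');\ \ G_\phi(w'')\Big),$$
where $w\in[0,1]^m$ and $(w',w'')\in\mathcal Q$. Then $\mathcal K=\mathcal K_1+\dots+\mathcal K_B$ is a rational polyhedral cone that does not depend on $\varepsilon$. Consider the conditions
$$(\zeta_{k-2B+1},\dots,\zeta_k;\ \pi_k)\in\mathcal K, \tag{3.13}$$
$$\pi_{k+1}\in\{\pi_k,\theta\pi_k\}. \tag{3.14}$$

**Lemma 3.3** *Assume (3.11).*

*i) Two sequences satisfy (3.13) and (3.14) for all $k\ge0$ if and only if they are the code of a run from $(p,\xi)$.*

*ii) Suppose that (3.13) holds for the indices $0,\dots,k-1$, and that $(\zeta_{k-2B+1},\dots,\zeta_k;\pi)\in\mathcal K$ for some number $\pi$. Then $\zeta_k$ and $\pi$ lie in $[0,c_0\varepsilon4^{-k-1}]$.*

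**Proof.** A code satisfies (3.13) by construction. It satisfies (3.14) because $w_\nu^2\in\{0,1\}$.

For the other statements we argue by induction on $k$. Let $k$ have block $\nu$ and phase $\phi$. Suppose that block $\nu-1$ of $\zeta$ equals $\sigma_{\nu-1}E(w_{\nu-1})$ for some $w_{\nu-1}\in[0,1]^m$, and that $(\zeta_{k-2B+1},\dots,\zeta_k;\pi)\in\mathcal K$.

The entry of this vector in position $2B-1-\phi$ is the zero entry of block $\nu-1$. All vectors of $\mathcal K_\phi$ vanish in that position. All nonzero vectors of the other $\mathcal K_{\phi'}$ are positive there. Hence our vector lies in $\mathcal K_\phi$.

Comparing the entries of block $\nu-1$, we find that the multiplier is $\sigma_\nu$ and that $w'=w_{\nu-1}$. So there is $w''$ with $(w_{\nu-1},w'')\in\mathcal Q$ such that the first $\phi$ entries of block $\nu$ are those of $\sigma_\nu E(w'')$, and $\pi=\sigma_\nu G_\phi(w'')$. For $\phi=B$ this defines $w_\nu$ and continues the induction. Since $\sigma_\nu\le\varepsilon4^{-k-1}$, we obtain ii).

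Now assume (3.13) and (3.14) for all $k$. The second entry of block $\nu$ determines $w_\nu^2$, and $G$ depends only on that coordinate. So (3.12) holds. The first two values of $\pi$ in block $\nu$ are $\sigma_{\nu-1}$ and $\sigma_{\nu-1}(1-(1-\theta)w_\nu^2)$. Therefore (3.14) forces $w_\nu^2\in\{0,1\}$. △

## 4 Universality

### 4.1 Construction and discussion

We drive $3d+1$ gaps of Example 2.3 with the common input $s=u+3$.

- The *main gaps* $(a,j)$, where $a\in\{11,12,13\}$ and $1\le j\le d$, have parameters $a$ and $r_j$.
- The *extra gap* $*$ has parameters $a=10$ and $r=\frac12-\theta$.

From now on, $R$ and $P$ are vectors with one entry for each gap $\alpha$. The main gaps will store the code. The upper wall of the extra gap may or may not be pushed in a given swing, and this will supply the binary choice (3.14).

Given $(p,\xi)$, let $X_0$ be the unique vector with $W(X_0)=(\zeta_{-2B},\dots,\zeta_{-1})$ and $\psi(X_0)=2$. The initial state of the gaps is
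$$P_0^{a,j}=(a-10)X_0^j+2\varepsilon,\qquad R_0^{a,j}=P_0^{a,j}+20,\qquad P_0^*=\varepsilon,\qquad R_0^*=20. \tag{4.15}$$
It is an affine function of $(p,\xi)$.

To any sequences $(\zeta_k)$ and $(\pi_k)$ satisfying (3.11) we associate
$$s_k=\zeta_k-g(X_k),\qquad X_{k+1}=DX_k+s_k\mathbf 1,\qquad S_k=10s_k+\tfrac12\pi_k-2\pi_{k+1}, \tag{4.16}$$
$$R_{k+1}^\alpha=a_\alpha s_k+r_\alpha P_k^\alpha,\qquad P_{k+1}^{a,j}=R_{k+1}^{a,j}-S_k,\qquad P_{k+1}^*=\pi_{k+1}. \tag{4.17}$$
We call $(R_k,P_k)$ the $k$-th *high state* and $(R_{k+1},P_k)$ the $k$-th *low state*. By induction,
$$P_k^{a,j}=(a-10)X_k^j+Y_k^j,\qquad Y_0^j=2\varepsilon,\qquad Y_{k+1}^j=r_jY_k^j-\tfrac12\pi_k+2\pi_{k+1}. \tag{4.18}$$
Since $r_1=\frac14$, we have $Y_k^1=2\pi_k$.

**Lemma 4.1** *There is a rational $\varepsilon\in(0,1)$ for which the following holds for all $(p,\xi)$, whenever*
$$|\zeta_k|,\ |\pi_k|\le c_0\varepsilon4^{-k}\qquad(k\ge0). \tag{4.19}$$
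*Here $\approx$ means equality up to an error of at most $2^{-k}/100$.*

*i) $s_k\approx2^{-k}$ and $S_k\approx10\cdot2^{-k}$.*

*ii) In the $k$-th high state, $L^\alpha\approx(3-10/a_\alpha)2^{-k}$ and $U^\alpha\approx20\cdot2^{-k}$.*

*iii) In the $k$-th low state, $L^\alpha=s_k$ and $U^\alpha\approx(30-2a_\alpha)2^{-k}$.*

*iv) The vectors $R_k$ and $P_k$ are nonzero, and their entries have modulus at most $40\cdot2^{-k}$.*

**Proof.** All implied constants are independent of $\varepsilon,k,p,\xi$. We have $X_0=\bar X+O(\varepsilon)$. By Lemma 3.2, $X_k=2^{-k}(\bar X+O(\varepsilon))$, and hence $s_k=2^{-k}(1+O(\varepsilon))$. This gives i). Also $Y_k^j=O(\varepsilon2^{-k})$, because $r_j<\frac13$.

Put $S_{-1}=20$. For a main gap, the walls in the high state are
$$U=S_{k-1},\qquad L=\big(S_{k-1}+(1-r_j)P_k^{a,j}\big)/a.$$
In the low state, $U=as_k-(1-r_j)P_k^{a,j}$. By (3.9) and (4.18), the number $2^k(1-r_j)P_k^{a,j}$ differs from $3(a-10)$ by at most $3\cdot10^{-3}+O(\varepsilon)$.

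For the extra gap, $P_k^*=O(\varepsilon4^{-k})$ and $R_k^*=2^{-k}(20+O(\varepsilon))$. All the assertions follow for small $\varepsilon$. △

We fix this $\varepsilon$. The lemma also applies to finite sequences, which we may extend by zeros. For $a=10,11,12,13$, the lower walls in ii) lie near $2$, $2.09$, $2.17$, $2.23$ times $2^{-k}$. The upper walls in iii) lie near $10$, $8$, $6$, $4$ times $2^{-k}$. Thus, *in both directions, a gap with larger $a$ is reached strictly earlier*.

Define the linear readouts
$$\mathsf X^j(R)=R^{12,j}-R^{11,j},\qquad\Pi(R)=\big(2R^{11,1}-R^{12,1}-R^*\big)/\theta,$$
and consider two tests.

(T1) $P^{11,j}-2P^{12,j}+P^{13,j}=0$ for all $j$, and $2P^{11,1}-P^{12,1}=2P^*$.

(T2) $R^{11,j}-2R^{12,j}+R^{13,j}=0$ for all $j$, and $\big(W(\mathsf X(R));\Pi(R)\big)\in\mathcal K$.

By (4.17) and (4.18), the entries of $R_k$ and $P_k$ for the main gaps are affine in $a$. Moreover, $P_k$ satisfies (T1), and
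$$\mathsf X(R_{k+1})=X_{k+1},\qquad\Pi(R_{k+1})=\pi_k. \tag{4.20}$$
By Lemma 3.2 i), $R_{k+1}$ therefore satisfies (T2) exactly when (3.13) holds.

Write (T1) and (T2) as finite systems $h(P)\le0$, $h\in\mathcal H_1$, and $h(R)\le0$, $h\in\mathcal H_2$, of rational linear inequalities. Choose a rational $\kappa>0$ such that all these forms are at most $\kappa/2$ on vectors with entries in $[-40,40]$. As in Example 2.4, add one monitor for each of the inequalities
$$h(P)\le\kappa(s-L^\alpha)\ \ (h\in\mathcal H_1),\qquad h(R)\le\kappa(U^\alpha-s)\ \ (h\in\mathcal H_2),\qquad s\le15, \tag{4.21}$$
where $\alpha$ ranges over all gaps. These inequalities impose (T1) whenever the input touches a lower wall, and (T2) whenever it touches an upper wall.

By Remark 2.2, the resulting system has the form (1.2), with rational data and linearly independent normals. Let $x_0(p,\xi)$ be the state (4.15) with all monitors at zero. At $s=3$, this state satisfies (2.6) and (4.21), by Lemma 4.1 and because $P_0$ satisfies (T1). Hence $x_0(p,\xi)\in C$.

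**Lemma 4.2** *There are rational $T_0>0$ and $\delta\in(0,1)$, and a rational affine function $\ell(p,\xi)$, such that, for the code of any run from $(p,\xi)$ with output $\eta$,*
$$(3-s_0)+\sum_{k\ge0}\big[(S_k-s_k)+(S_k-s_{k+1})\big]=T_0+\delta\eta,\qquad S_0-3=\ell(p,\xi)+10\delta\eta. \tag{4.22}$$

**Proof.** The first expression equals $3+2\sum_k(S_k-s_k)$. By (4.16) and Lemma 3.2 iii), this is
$$39+4\varepsilon+\sum_k(18\gamma\zeta_k-3\pi_k).$$
By (3.10), block $\nu$ contributes $\sigma_\nu(A_0+w_\nu^1)$ to the sum. Using Lemma 3.1 i), we can take $\delta=\sigma_1$ and $T_0=39+4\varepsilon+A_0\sum_{\nu\ge1}\sigma_\nu$. Here $A_0>0$, after enlarging it at the outset if necessary.

Since $w_1^2=0$, we have $\pi_1=\pi_0=\varepsilon$. Hence $S_0=10\big(\delta(1+\eta)-g(X_0)\big)-\frac32\varepsilon$. △

### 4.2 Main result

**Theorem 4.3** *For each $l\ge0$ there exist:*

- *a process (1.2) with rational $b$, whose polyhedron $C$ is defined by rational inequalities with linearly independent normals;*
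- *rational numbers $T_0,\delta>0$;*
- *rational affine maps $x_0:[0,1]\times[0,1]^l\to C$ and $\ell:[0,1]\times[0,1]^l\to\mathbb R$,*

*with the following property. For every compact $Z\subset[0,1]^{l+1}$ there is $p\in[0,1]$ such that, for all $\xi\in[0,1]^l$:*

*i) If $(\xi,\eta)\in Z$, then some admissible control steers $x_0(p,\xi)$ to the origin at time $T_0+\delta\eta$, and satisfies $\max u=\ell(p,\xi)+10\delta\eta$.*

*ii) If an admissible control steers $x_0(p,\xi)$ to the origin at time $T$, then it reverses direction infinitely often, and there is $\eta$ with $(\xi,\eta)\in Z$ and $T\ge T_0+\delta\eta$. If moreover $T\le T_0+\delta$, then $\max_{[0,T]}u=\ell(p,\xi)+10\delta\eta$.*

*If $Z$ is effectively compact, then $p$ can be taken rational, and it can be computed from the algorithm that describes $Z$.*

**Proof.** We use the process of Section 4.1 and the number $p$ given by Lemma 3.1. Observe first that, for $\pi>0$,
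$$\pi'=\min\{\pi,\ 2\pi'-\theta\pi\}\quad\Longleftrightarrow\quad\pi'\in\{\pi,\theta\pi\}. \tag{4.23}$$

*Step 1: proof of i).* Take a run with output $\eta$, its code, and the quantities (4.16)–(4.17). Lemma 4.1 applies. Let $s$ move at unit speed through the values
$$3,\ s_0,\ S_0,\ s_1,\ S_1,\ \dots$$
By (4.22), it reaches $0$ at time $T_0+\delta\eta$, and $u=s-3$ has the stated maximum. We determine the motion of the gaps, starting from the $k$-th high state.

During the descent to $s_k$, put $P=P_k$ and $R^\alpha=\min\{R_k^\alpha,\ a_\alpha s+r_\alpha P_k^\alpha\}$. Every lower wall is reached, so the descent ends in the $k$-th low state. The upper walls are respected. Indeed, they do not move until $s<2.3\cdot2^{-k}$, and they always stay above $3.9\cdot2^{-k}$.

During the ascent to $S_k$, put $R=R_{k+1}$ and $P^\alpha=\min\{P_k^\alpha,\ R_{k+1}^\alpha-s\}$. The upper wall of every main gap is reached. For the extra gap, $R_{k+1}^*-S_k=2\pi_{k+1}-\theta\pi_k$, so the final value of $P^*$ is $\pi_{k+1}$ by (3.14) and (4.23). Thus the ascent ends in the next high state. The lower walls are respected. They do not move until $s>3.9\cdot2^{-k}$, and they always stay below $1.2\cdot2^{-k}$.

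These Lipschitz functions satisfy the conditions of Example 2.3, so they are the trajectories of the gaps. They tend to $0$ by Lemma 4.1 iv).

It remains to check (4.21). Clearly $s\le15$. During the $k$-th descent and ascent, all entries of $R$ and $P$ have modulus at most $40\cdot2^{-k}$. So every $h\in\mathcal H_1\cup\mathcal H_2$ is at most $\kappa2^{-k-1}$.

- Test (T1) can fail only during the ascent, when $s>3.9\cdot2^{-k}$. Then $s-L^\alpha>2^{-k-1}$ for all $\alpha$.
- Test (T2) can fail only during the descent, when $s\le3\cdot2^{-k}$. This includes the whole initial descent. Then $U^\alpha-s>2^{-k-1}$ for all $\alpha$.

Hence (4.21) holds, the monitors stay at zero, and the origin is reached.

*Step 2: every successful control writes a code.* Let $u$ be admissible, with $x(T)=0$. By Example 2.4, the gaps evolve as in Example 2.3, and (4.21) holds on $[0,T]$.

We use an elementary fact. *If $v$ is affine in $a$, $v(13)>0$, and the positive part $v^+$ satisfies $v^+(11)-2v^+(12)+v^+(13)=0$, then $v(11)\ge0$.* Indeed, if $v(11)<0$, then $v^+(12)<\frac12v(13)$.

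We construct numbers $\zeta_k,\pi_k$ and times $\tau_k<T$ by induction, with the following properties:

- (3.13) and (3.14) hold for the indices less than $k$;
- the state at time $\tau_k$ is the $k$-th high state;
- $R$ is not constant on any interval $[\tau_k,\tau_k+h]$.

By Lemma 3.3 ii) and (3.14), the numbers already constructed satisfy (4.19).

Let $\tau_0$ be the last time up to which $R$ is constant. It is less than $T$ because $R_0\ne0$. Since $s\le15$, no upper wall has moved by then. This starts the induction.

Suppose that $\tau_k$ is given. At that time the input touches a lower wall. By Lemma 4.1 ii), it touches no upper wall. Let $\tau_k'$ be the last time such that $P$ is constant on $[\tau_k,\tau_k']$. Then $\tau_k<\tau_k'<T$, since $P_k\ne0$. At $\tau_k'$ the input touches an upper wall, so (T2) holds.

Let $s_k$ be the minimum of $s$ on $[\tau_k,\tau_k']$, and let $L^\alpha$ denote the lower walls at time $\tau_k$. By (2.7), the entry $R^{a,j}$ has decreased by $v_j^+(a)$, where
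$$v_j(a)=R_k^{a,j}-as_k-r_jP_k^{a,j}=a\,(L^{a,j}-s_k)$$
is affine in $a$.

Some entry of $R$ has decreased. By the order of the walls, $s_k<L^{13,j}$ for some $j$. The elementary fact and (T2) give $s_k\le L^{11,j}$. By the order of the walls again, $s_k<L^{13,j'}$ for every $j'$. Applying the fact to every $j'$, we conclude that the lower walls of all main gaps have been reached. Thus
$$R^{a,j}(\tau_k')=as_k+r_jP_k^{a,j}.$$

Put $\zeta_k=s_k+g(X_k)$. Then $\mathsf X(R(\tau_k'))=X_{k+1}$. So (T2) and Lemma 3.3 ii) show that $\zeta_k$ satisfies (4.19). Hence $s_k\approx2^{-k}$, and the lower wall of the extra gap has been reached too. The state at $\tau_k'$ is therefore the $k$-th low state. By (4.20), test (T2) is precisely (3.13).

At $\tau_k'$ the input touches no lower wall, by Lemma 4.1 iii). Let $\tau_{k+1}$ be the last time such that $R$ is constant on $[\tau_k',\tau_{k+1}]$. Then $\tau_k'<\tau_{k+1}<T$, and (T1) holds at $\tau_{k+1}$.

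Let $S_k$ be the maximum of $s$ on $[\tau_k',\tau_{k+1}]$. By (2.8), the entry $P^{a,j}$ has decreased by the positive part of $S_k-(R_{k+1}^{a,j}-P_k^{a,j})$, which is affine in $a$. Some entry of $P$ has decreased. The same argument as above, now with (T1) and the order of the upper walls, gives
$$P^{a,j}(\tau_{k+1})=R_{k+1}^{a,j}-S_k\qquad\text{for all main gaps}.$$

Put $\pi_{k+1}=P^*(\tau_{k+1})$. The last equation in (T1) reads $10s_k+\frac12\pi_k-S_k=2\pi_{k+1}$, which is the formula for $S_k$ in (4.16). For the extra gap, (2.8) now gives
$$\pi_{k+1}=\min\{\pi_k,\ R_{k+1}^*-S_k\}=\min\{\pi_k,\ 2\pi_{k+1}-\theta\pi_k\}.$$
By (4.23), condition (3.14) holds. This completes the induction.

*Step 3: proof of ii).* By Lemma 3.3 i), the sequences of Step 2 are the code of a run. Its output $\eta$ satisfies $(\xi,\eta)\in Z$. The input takes the values $3,s_0,S_0,s_1,\dots$ in this order. So it reverses direction infinitely often, and $T\ge T_0+\delta\eta$ by (4.22).

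Suppose that $T\le T_0+\delta$, and let $t_*\in[\tau_0,\tau_0']$ satisfy $s(t_*)=s_0$. If $s$ exceeded $S_0$ before $t_*$, its variation would be at least $T_0+2(S_0-3)>T$. This is impossible.

After $t_*$ we have $s\le U^{13,1}$. This wall lies below $S_0$ at time $t_*$. Afterwards it rises only on the intervals $[\tau_k',\tau_{k+1}]$, and then only to $S_k\le S_0$. From time $\lim_k\tau_k$ on, it equals $0$. Hence $\max s=S_0$, and (4.22) concludes the proof. △

**Remark 4.4** The trajectories are uniformly bounded on $[0,T_0+\delta]$. We may therefore intersect $C$ with a large rational cube without changing them up to that time. The statements for $T\le T_0+\delta$ then hold for a bounded polytope, whose normals are of course no longer independent.

## 5 Optimality

Throughout this section, (1.2) is the process of Theorem 4.3 for a fixed $l\ge1$.

### 5.1 The minimum time function

**Theorem 5.1** *For every lower semicontinuous $f:[0,1]^l\to[0,1]\cup\{+\infty\}$ there is $p\in[0,1]$ such that (1.4) holds. In particular, every compact subset of $[0,1]^l$ has the form $\{\xi\mid\mathcal T(x_0(p,\xi))<\infty\}$ for some $p$.*

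**Proof.** Apply Theorem 4.3 to the compact set $Z=\{(\xi,\eta)\mid f(\xi)\le\eta\le1\}$. For the last statement, take $f$ equal to $0$ on the given set and $+\infty$ elsewhere. △

A minimum time function of (1.2) is always lower semicontinuous, by compactness of the admissible controls and continuous dependence. Theorem 5.1 shows that, on affine slices and within the stated range of values, no further restriction holds in general.

**Corollary 5.2** *For this fixed process:*

*i) No algorithm decides, given a rational $x_0\in C$, whether $\mathcal T(x_0)<\infty$. The same is true of the question whether $\mathcal T(x_0)\le T_0$.*

*ii) There is a rational $x_0\in C$ for which $\mathcal T(x_0)$ is a finite noncomputable number.*

**Proof.** Given a Turing machine, let $Z$ be empty if the machine halts, and the whole cube otherwise. This set is effectively compact, uniformly in the machine. We can thus compute a rational $p$ such that $\mathcal T(x_0(p,0))$ equals $+\infty$ in the first case and $T_0$ in the second. This proves i).

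For ii), follow Specker [21] and let $\lambda=\sum_{i\in I}4^{-i}$, where $I\subset\{1,2,\dots\}$ is recursively enumerable but not recursive. Then $\lambda$ is noncomputable, while $Z=[0,1]^l\times[\lambda,1]$ is effectively compact. The corresponding rational $p$ gives $\mathcal T(x_0(p,0))=T_0+\delta\lambda$. △

### 5.2 Direct method

The condition $x(T)=0$ is a state constraint imposed at the final time. As in [5, Section 5.1], we relax it after discretization. Choose tolerances $\rho_h$ such that $\rho_h\to0$ and $\rho_h/\sqrt h\to\infty$ as $h\to0$. Define
$$\mathcal T_h(x_0)=\inf\{Nh\mid\|x_N\|\le\rho_h\text{ for some solution of (2.5)}\}.$$
This method uses no minimizing sequence.

**Theorem 5.3** *i) $\mathcal T_h(x_0)\to\mathcal T(x_0)$ as $h\to0$, for every $x_0\in C$.*

*ii) Let $\omega(h)>0$ be any function that tends to $0$ as $h\to0$. There is $x_0\in C$ with $\mathcal T(x_0)<\infty$ such that, for every choice of tolerances as above,*
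$$\mathcal T(x_0)-\mathcal T_h(x_0)\ge\omega(h)\qquad\text{for all sufficiently small }h.$$

**Proof.** Suppose that a control reaches the origin at time $T$. Keep it constant afterwards, and sample it. Lemma 2.1 ii) gives $\mathcal T_h(x_0)\le T+h$ for small $h$.

Conversely, take discrete feasible solutions with $N_hh\to T'<\infty$ along a sequence of steps. Interpolate their controls linearly, and extract a uniformly convergent subsequence. By Lemma 2.1, the limit control reaches the origin at time $T'$. This proves i).

For ii), choose a continuous $\chi:[0,1]\to[0,1]$ with $\chi(0)=0$ and $\delta\chi(\sqrt h)\ge\omega(h)+h$ for small $h$. Apply Theorem 5.1 to $f(\xi)=1-\chi(\xi^1)$. Put $x_0=x_0(p,0)$ and $x_0^h=x_0(p,(\sqrt h,0,\dots,0))$.

Then $\mathcal T(x_0)=T_0+\delta$, and some control steers $x_0^h$ to the origin at time $\mathcal T(x_0)-\delta\chi(\sqrt h)$. Sample this control, but start (2.5) from $x_0$. Projections are nonexpansive and $\|x_0-x_0^h\|=O(\sqrt h)$. So Lemma 2.1 ii) shows that the final error is $O(\sqrt h)$, which is below $\rho_h$ for small $h$. Therefore
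$$\mathcal T_h(x_0)\le\mathcal T(x_0)-\delta\chi(\sqrt h)+h\le\mathcal T(x_0)-\omega(h).\qquad△$$

We now remove the terminal constraint. With $T=T_0+\delta$, consider the Mayer problem
$$\text{minimize }\ \|x(T)\|^2\ \text{ over the solutions of (1.2) with admissible controls}. \tag{5.24}$$
By Lemma 2.1, it has solutions, and its value is approximated by (2.5) with error $O(\sqrt h)$. Moreover, the interpolated discrete minimizers approach the set of optimal controls uniformly. This is the situation considered in [5, Theorem 5.5].

**Theorem 5.4** *i) For every nonempty compact $Z_0\subset[0,1]$ there is $p$ such that, with the initial state $x_0(p,0)$,*
$$\{\max u\mid u\text{ is optimal for (5.24)}\}=\ell(p,0)+10\delta Z_0.$$

*ii) There is a rational initial state for which no algorithm, given $N$, produces a piecewise linear function with rational nodes and values within uniform distance $1/N$ of some optimal control of (5.24).*

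**Proof.** Apply Theorem 4.3 to $Z=[0,1]^l\times Z_0$. The optimal value is $0$, since a control that reaches the origin early can be kept constant afterwards. Statement i) follows.

For ii), take disjoint recursively enumerable sets $I_0,I_1$ that no recursive set separates [20]. Put
$$Z_0=\Big\{\sum_{i\ge1}2\beta_i3^{-i}\ \Big|\ \beta_i\in\{0,1\},\ \ \beta_i=0\text{ for }i\in I_0,\ \ \beta_i=1\text{ for }i\in I_1\Big\}.$$
This set is nonempty and effectively compact, so $p$ can be taken rational.

Suppose that an algorithm as in ii) exists. The maximum is 1-Lipschitz for the uniform norm. By i), we could then compute, for each $i$, a rational number within $3^{-i}/4$ of some point of $Z_0$. The intervals at stage $i$ of the Cantor construction are at least $3^{-i}$ apart. Hence this number determines the digit $\beta_i$ of that point. The indices $i$ for which we obtain the digit $1$ form a recursive set that contains $I_1$ and misses $I_0$. This is a contradiction. △

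For this initial state, the discrete problems with $h=T/N$ are semialgebraic with rational data, so their minimizers can be computed. These minimizers approach the optimal controls. By Theorem 5.4, their distance to the optimal set is not bounded by any computable sequence that tends to zero.

## 6 Application to electrical circuits with ideal diodes

The circuit in [5, Section 6] has one inductor, one resistor, one ideal diode and one current source. Consider its version without resistance, with $q$ magnetically coupled inductors and $q$ diodes, and with sources proportional to one signal $u$:
$$-\mathbf L\,\dot I(t)\in N\Big(I(t);\ \prod_{i=1}^q[-\gamma_iu(t),+\infty)\Big). \tag{6.25}$$
Here $I$ is the vector of inductor currents, and the inductance matrix $\mathbf L$ is symmetric and positive definite.

The process of Theorem 4.3 is of this type. Write its moving set as $\langle n_i,x\rangle\le\beta_i+\gamma_iu$, for $i=1,\dots,q$, and put $I_i=\beta_i-\langle n_i,x\rangle$. If $\Gamma$ is the Gram matrix of the normals and $\lambda$ is the vector of multipliers, then $\dot I=\Gamma\lambda$. This is (6.25) with $\mathbf L=\Gamma^{-1}$. Our trajectories lie in the span of the normals, so $x=0$ is equivalent to $I=\beta$.

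Thus there is one circuit (6.25), with rational data, for which Theorem 5.1 and Corollary 5.2 describe the least time needed to reach prescribed currents under the slew-rate limit $|\dot u|\le1$.

## References

[1] E. Asarin, O. Maler, A. Pnueli, Reachability analysis of dynamical systems having piecewise-constant derivatives, Theoret. Comput. Sci. 138 (1995) 35–65.

[2] E. Balas, Disjunctive programming: properties of the convex hull of feasible points, Discrete Appl. Math. 89 (1998) 3–44.

[3] V. D. Blondel, J. N. Tsitsiklis, A survey of computational complexity results in systems and control, Automatica 36 (2000) 1249–1274.

[4] A. Bouach, T. Haddad, B. S. Mordukhovich, Optimal control of nonconvex integro-differential sweeping processes (2021), arXiv:2103.15243.

[5] L. M. Briceño-Arias, N. D. Hoang, J. Peypouquet, Existence, stability and optimality for optimal control problems governed by maximal monotone operators, J. Differential Equations 260 (2016) 733–757.

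[6] T. Brihaye, L. Doyen, G. Geeraerts, J. Ouaknine, J.-F. Raskin, J. Worrell, On reachability for hybrid automata over bounded time (2011), arXiv:1104.5335.

[7] M. Brokate, P. Krejčí, Optimal control of ODE systems involving a rate independent variational inequality, Discrete Contin. Dyn. Syst. Ser. B 18 (2013) 331–348.

[8] M. Brokate, J. Sprekels, Hysteresis and Phase Transitions, Springer, New York, 1996.

[9] P. Brunovský, A classification of linear controllable systems, Kybernetika 6 (1970) 173–188.

[10] T. H. Cao, B. S. Mordukhovich, T. Nguyen, T. Phung, Optimal control of prox-regular sweeping processes with variable time (2026), arXiv:2610.13327.

[11] G. Colombo, R. Henrion, N. D. Hoang, B. S. Mordukhovich, Optimal control of the sweeping process over polyhedral controlled sets, J. Differential Equations 260 (2016) 3397–3447.

[12] G. Colombo, M. Palladino, The minimum time function for the controlled Moreau's sweeping process, SIAM J. Control Optim. 54 (2016) 2036–2062.

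[13] N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, J. Worrell, On the decidability of reachability in linear time-invariant systems (2018), arXiv:1802.06575.

[14] P. Koiran, M. Cosnard, M. Garzon, Computability with low-dimensional dynamical systems, Theoret. Comput. Sci. 132 (1994) 113–128.

[15] J. Löfberg, The global asymptotic stability problem for linear MPC is undecidable (2026), arXiv:2609.09930.

[16] M. Minsky, Computation: Finite and Infinite Machines, Prentice-Hall, Englewood Cliffs, 1967.

[17] C. Moore, Unpredictability and undecidability in dynamical systems, Phys. Rev. Lett. 64 (1990) 2354–2357.

[18] J. J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, J. Differential Equations 26 (1977) 347–374.

[19] C. Nour, Optimal control of sweeping processes with nonsmooth moving sets: a numerical algorithm (2026), arXiv:2606.04639.

[20] H. Rogers, Theory of Recursive Functions and Effective Computability, McGraw-Hill, New York, 1967.

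[21] E. Specker, Nicht konstruktiv beweisbare Sätze der Analysis, J. Symbolic Logic 14 (1949) 145–158.

[22] M. I. Zelikin, V. F. Borisov, Theory of Chattering Control, Birkhäuser, Boston, 1994.
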